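# The Price of a Finite Horizon in Model Predictive Control of Autonomous Mobility-on-Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far from optimal the model predictive control (MPC) algorithm of Zhang, Rossi, and Pavone can be when it clears a backlog of customers with a long horizon. We assume that no new customers arrive, that travel times satisfy the triangle inequality, and that vehicles need no charging. First, once the horizon exceeds an explicit threshold, we bound the ratio of closed-loop cost to optimal cost independently of the numbers of stations, vehicles, and customers. The bound tends to 4 as the horizon grows. Second, for a fixed system in which reversing a trip multiplies its duration by at most $\kappa$, we improve the limit to $(2-e^{-\kappa/2})^2$. Third, we show that both limits are best possible. Hence the worst-case loss does not vanish with a long horizon. For symmetric travel times the exact constant is $(2-e^{-1/2})^2\approx1.942$, even for Manhattan distances in the plane. Finally, we extend the first bound to electric fleets whose secondary objectives have small weights, and show that no constant bound survives arbitrary arrivals.

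## I. Introduction

An autonomous mobility-on-demand (AMoD) system serves trips with a centrally coordinated fleet of driverless vehicles. Zhang, Rossi, and Pavone [1] proposed to control such a fleet by MPC: at each step, minimize customer waiting over a fixed horizon and apply the first decision. They studied whether this controller clears an initial backlog, and suggested using it, with exact forecasts, as a benchmark for other dispatchers. They also observed in simulation that the benchmark becomes unreliable once customers wait longer than the horizon.

This observation raises a quantitative question. Any horizon is too short for some backlog. How much is lost in that case, and does the worst-case loss disappear as the horizon grows?

*Statement of contributions:* We answer this question for the regulation problem of [1], in which no new customers arrive, with travel times that satisfy the triangle inequality. There are three main results, all for the model without charging.

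First, we prove a constant-factor guarantee for every horizon above an explicit threshold. For a small rebalancing weight, the threshold is about twice the longest trip, as in [1]. The factor depends only on the ratio of the horizon to this threshold, and tends to 4.

Second, for a fixed system with $t_{ji}\le\kappa t_{ij}$, we show that the worst ratio over all backlogs is at most
$$\Gamma(\kappa):=\big(2-e^{-\kappa/2}\big)^2,$$
plus a term that vanishes as the horizon grows.

Third, we construct networks on which every sufficiently long horizon loses nearly $\Gamma(\kappa)$ on large backlogs, however ties are broken.

Our analysis builds on the theory of MPC without terminal conditions [2], [3], from which we take the idea of comparing every tail of an optimal plan with an auxiliary control. That theory gives ratios tending to one when the optimal cost is at most a constant times the stage cost. Schurig et al. [4] recently verified this hypothesis for routing on graphs with bounded storage. It fails here, because the optimal cost is quadratic in the backlog and the stage cost is linear.

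Later guarantees for AMoD control address other quantities, such as sampling and model error in the finite-horizon program [5], or queue stability and average dispatch cost under other policies [6], [7]. Das et al. [8] give polynomial-time constant-factor approximations for total latency in ride services. Their algorithms construct the whole schedule at once, so their limitation is computation rather than lookahead. We know of no earlier closed-loop ratio for the controller of [1] that is uniform in the backlog.

The constant 4 is familiar from greedy algorithms for min-sum set cover and its generalizations [9], [10]. We borrow from [9] the comparison with the optimum at half the current backlog. Those algorithms execute each set that they select, whereas MPC may discard its plan after one step, with vehicles already in motion. We also use random portions of a tour, as in [11], the proof of Hardy's inequality through Minkowski's inequality [12], fluid limits [13], and a telescoping argument similar to the one for linearly discounted economic MPC [14].

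*Organization:* Sections II and III give the model and the problem. Section IV states the upper bounds, and Section V the matching lower bound. Section VI treats charging and arrivals, and Section VII concludes. The main proofs are in the Appendix.

## II. Model

### A. AMoD model

We use the model of [1] in lighter notation. There are $N\ge2$ stations and $m$ single-occupancy vehicles. The travel times $t_{ij}$, $i\ne j$, are positive integers satisfying the triangle inequality. The stations and travel times form a *network*, with diameter $D=\max t_{ij}$ and *asymmetry* $\max t_{ji}/t_{ij}\ge1$.

A customer going from $i$ to $j$ has *type* $(i,j)$. A state $x$ records the *backlog* $d=(d_{ij})$ of waiting customers. It also records, for each vehicle, the station at which it is next available and the number of steps until then, which is at most $D-1$. At each step, an available vehicle waits, departs with a customer, or departs empty. A customer leaves the backlog at pickup. We write $|x|=|d|=\sum d_{ij}$ and $a_+=\max\{a,0\}$.

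### B. Objectives

A step from $x$ to $x^+$ costs
$$\ell=|x^+|+\rho\cdot(\text{total duration of the empty trips begun in that step}),$$
where $\rho\ge0$ is the weight called $\rho_1$ in [1]. Time starts at zero, so a customer picked up at time $\tau$ contributes $\tau$ to the total cost.

Let $V_h(x)$ be the least cost of $h$ steps from $x$, and let $V_\infty(x)$ be the least total cost. The latter is attained, because each step that leaves a customer waiting costs at least one.

## III. Problem Formulation

A *plan* is a trajectory $x_0,\dots,x_H$ of cost $V_H(x_0)$, where $H$ is the horizon.

**Algorithm 1** (MPC without charging constraints [1]). At each time, compute a plan from the current state and execute its first step.

Let $J_H(x)$ be the total closed-loop cost from $x$, and let $W_H(x)\le J_H(x)$ be the total waiting time. Plans need not be unique, and all our bounds hold for every choice among them.

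> **Horizon Price Problem:** Bound $J_H(x)/V_\infty(x)$ uniformly over the initial state $x$, and find the best bound as $H\to\infty$.

We will use the following standard facts throughout.

**Proposition III.1** (Shifted plans). *Let $x_0,\dots,x_H$ be a plan whose first step costs $\ell$. Its last $h$ steps cost $V_h(x_{H-h})$. Moreover, $|x_H|\le|x_1|\le\ell$ and*
$$V_H(x_1)\le V_H(x_0)-\ell+|x_H|.\tag{1}$$

*Proof.* A suboptimal tail could be replaced by a cheaper one. The backlog never increases. For (1), delete the first step and append one in which no vehicle departs. ∎

In particular, $V_H$ does not increase in closed loop. If $H>V_\infty(x)$, then $H|x_H|\le V_H(x_0)<H$ forces $|x_H|=0$ in every plan, and summing (1) gives $J_H(x)=V_\infty(x)$. Each fixed backlog is therefore handled optimally by a long enough horizon. The problem concerns uniformity in $x$.

## IV. Performance of Model Predictive Control

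In this section we give two upper bounds. The first is explicit and independent of the size of the system. The second accounts for the asymmetry of the network.

### A. Arbitrary networks

For $0<\delta<1$, define
$$\lambda(\delta)=\int_\delta^1(1-\delta/s)^2\,ds=1-\delta^2+2\delta\ln\delta .$$

**Theorem IV.1** (Uniform guarantee). *Let $\Delta=2D+\lceil\rho D\rceil$ and suppose $H>\Delta$. For every network, fleet size, and initial state,*
$$J_H(x)\le\frac{4}{\lambda(\Delta/H)}\,V_\infty(x).$$

The proof is in Appendix A. We repeat an initial part of the optimal schedule periodically, and let the fleet join this timetable at a random phase. This option is open at every point of a plan, so the plan must reduce the backlog by a definite fraction.

**Remark IV.2.** The factor is below $7.56$ for $H=10\Delta$ and below $4.41$ for $H=100\Delta$. The threshold has the right order. If $H<(1+\rho)D$, a lone vehicle at distance $D$ from a lone customer never moves.

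### B. Networks of bounded asymmetry

**Theorem IV.3** (Sharp guarantee). *Suppose the network has asymmetry at most $\kappa$. There are constants $A_0,H_0$, depending only on $N,D,m,\rho$, such that for all $H\ge H_0$ and all initial states,*
$$J_H(x)\le\Big(\Gamma(\kappa)+A_0\frac{\ln H}{H}\Big)V_\infty(x).$$

The proof is in Appendix B. We show that MPC inherits the guarantee of a policy that always drives the cycle with the least time per customer.

The constant arises as follows. Suppose the optimum drives a cycle that takes time $\mu$ per customer. When only a fraction $s$ of those customers remains, the same cycle takes $\mu/s$ per customer. Alternatively, each customer can be served with an empty return, which takes at most $(1+\kappa)\mu$ on average. The worst time per customer compatible with both options is $\mu\min\{1/s,e^\kappa\}$, and a Hardy-type inequality turns this into the factor
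$$\Big(\int_0^1\sqrt{\min\{1/s,e^\kappa\}}\,ds\Big)^2=\Gamma(\kappa).\tag{2}$$

## V. Worst-Case Networks

In this section we show that the limits in Section IV cannot be improved. We first describe the closed loop on a class of instances, and then choose an instance from that class.

### A. When MPC shuttles

The *shuttle* of type $a=(i,j)$ carries a customer from $i$ to $j$ and returns empty. It takes time $p_a=t_{ij}+t_{ji}$.

Call a set $\mathcal A$ of types *shuttle-dominated* if, for each $p\in\{p_a:a\in\mathcal A\}$, there are weights $\omega_a\ge0$ on the legs $a\in\mathcal A$ with two properties:

1. $\omega_a=p$ when $p_a=p$, and $\omega_a>p$ when $p_a>p$.
2. The weight of every closed walk through the stations is at most its duration. Legs outside $\mathcal A$ have weight zero.

Let $x^K$ be any state with $K$ customers of each type in $\mathcal A$ and no others. Group the types into *classes* with equal $p_a$.

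**Proposition V.1** (Fluid limit). *Fix a network, $m$, $\rho$, and a shuttle-dominated set $\mathcal A$. Run Algorithm 1 from $x^K$, divide time and backlog by $K$, and let $H\to\infty$ and $K/H\to\infty$. The class backlogs converge, uniformly on bounded time intervals, to the trajectory that empties the classes one at a time in increasing order of $p$, each at rate $m/p$. Consequently,*
$$\liminf\frac{W_H(x^K)}{K^2}\ge\frac1{2m}\sum_{a,a'\in\mathcal A}\min\{p_a,p_{a'}\}.\tag{3}$$

The proof is in Appendix C.

**Example V.2.** Take one vehicle and three stations, with symmetric times $t_{12}=5$, $t_{23}=10$, $t_{31}=6$. Let $\mathcal A=\{(1,2),(2,3)\}$. The shuttle times are $10$ and $20$, and the weights $(10,11)$ and $(0,20)$ show that $\mathcal A$ is shuttle-dominated.

Driving around the triangle takes $10.5$ steps per customer and costs $21K^2+O(K)$. MPC prefers the first shuttle, at $10$ steps per customer, and is then left with customers who take $20$ steps each. By (3), its waiting time is at least $(25-o(1))K^2$.

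### B. The exact constant

**Theorem V.3** (Matching lower bound). *For every $\kappa\ge1$ and $\varepsilon>0$, there are a network of asymmetry at most $\kappa$ and a set $\mathcal A$ of types with the following property. For every $m$ and $\rho$ there is $H_1$ such that*
$$W_H(x^K)\ge(\Gamma(\kappa)-\varepsilon)\,V_\infty(x^K)\qquad\text{whenever }H\ge H_1\text{ and }K\ge H_1H.$$
*For $\kappa=1$, the stations can be points of $\mathbb Z^2$ with Manhattan travel times.*

The proof, also in Appendix C, replaces the triangle by rings of many different sizes. Combining Theorems IV.3 and V.3 answers the problem of Section III.

**Corollary V.4** (Price of a finite horizon). *For every $m\ge1$, $\rho\ge0$, and $\kappa\ge1$,*
$$\sup_{\substack{\text{networks of}\\ \text{asymmetry}\le\kappa}}\ \limsup_{H\to\infty}\ \sup_{x:\,V_\infty(x)>0}\frac{J_H(x)}{V_\infty(x)}=\big(2-e^{-\kappa/2}\big)^2.$$
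*The same holds with $\liminf$. Over all networks, the value is $4$.*

## VI. Additional Model Extensions

We consider two further features of [1].

1) **Charging constraints.** In the electric model, a battery of capacity one gains $\alpha_c$ per waiting step and loses $\alpha_d$ per driving step. A vehicle must always have enough charge to finish its current trip. Assume $\alpha_dD\le1$, and let the MPC plans minimize waiting time alone. Then *Theorem IV.1 holds for total waiting time with $\Delta=2D+2\lceil1/\alpha_c\rceil$.* The proof is at the end of Appendix A.

   This covers Algorithm 2 of [1] whenever its weights satisfy $\rho_1m(H+D)+\rho_2mH+\rho_cm<1$. Its secondary terms then vary by less than one, so its plans minimize the integer-valued waiting cost.

2) **Customer arrivals.** With arbitrary arrivals, *the ratio on the network of Example V.2 is unbounded for every sufficiently large $H$, even if the controller knows the arrivals within its horizon exactly.*

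   To see this, start from $x^K$ with the vehicle available at station 1. Add one customer of each type at the times $21(K+j)$, $0\le j<K^2$. This stream is exactly at capacity, and driving around the triangle costs $O(K^2)$ in total.

   MPC sees no arrival until time $21K-H$. By Proposition V.1, if $H$ and $K/H$ are large, at least $0.4K$ customers of type $(2,3)$ remain at time $21K$, since the limiting amount is $0.45K$. Use the weights $(10,11)$. In the next $t\le21K^2$ steps, arrivals add weight at least $t$, and by property 2 service removes at most $t+2D$. The backlog thus stays at least $0.4K-2$, and the cost is $\Omega(K^3)$.

## VII. Conclusions and Future Work

We have found the exact worst-case loss of the controller of [1] on the regulation problem, in the limit of long horizons. It rises from about $1.942$ on symmetric networks to $4$ on arbitrary ones. Thus, in this setting, the controller is a benchmark up to a constant factor, and lengthening the horizon does not remove that factor.

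Three questions remain open. First, the error term in Theorem IV.3 depends on $N$ and $m$, and we do not know whether it can be made independent of them. Second, our extremal networks and backlogs are very large, so it would be useful to compute the limiting ratio of a given street network. Third, one may ask for the best ratio at horizons close to the threshold $\Delta$.

## Appendix A

**Proof of Theorem IV.1.** Let $n=|x|\ge1$, the case $n=0$ being trivial. Fix an optimal schedule from $x$, with pickup times $\tau_1\ge\dots\ge\tau_n$. Truncating it after $H$ steps gives
$$V_H(x)+\sum_i(\tau_i-H)_+\le V_\infty(x).\tag{4}$$
For $0\le b<n$, put
$$s(b)=\tau_{\lfloor b\rfloor+1},\qquad P(b)=2H+(s(b)-H)_+.$$
At most $b$ customers are picked up after time $s(b)$. The function $P$ is nonincreasing, and $P(b)\ge s(b)+\Delta$.

*Step 1: an auxiliary control.* Fix $b$, write $P=P(b)$, and define the nondecreasing sequence
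$$\gamma_h=\frac1{2P}\Big(1-\frac{\Delta}{h+1}\Big)_+^2.$$
We claim that every state $y$ reachable from $x$ satisfies
$$\frac{V_h(y)}h-b\le\big(1-(h+1)\gamma_h\big)(|y|-b),\qquad1\le h<H.\tag{5}$$

Take the departures of the optimal schedule at times $0,\dots,s(b)$, and then return each vehicle to its initial station. This is complete by time $s(b)+2D\le P$, so it can be repeated with period $P$. Regard the customers of $y$ as a subset of those of $x$. At least $(|y|-b)_+$ of them have a pickup slot in each period.

Shift the timetable by a uniformly random offset modulo $P$. For each such customer, let $T$ be the time of the first slot at or after $2D-1$. Then $T$ is uniform on $\{2D-1,\dots,2D-2+P\}$. Serve the customer in that slot, with the vehicle that owns it, if $T+\lceil\rho D\rceil<h$.

Each vehicle can reach its first used slot, because it can reach any station by time $2D-1$. By the triangle inequality, it can drive directly between consecutive used slots. Hence at most one empty trip is needed per customer served.

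Compared with the cost $h|y|$ of doing nothing, the expected saving for each customer with a slot is at least
$$\frac1P\sum_{j=0}^{P-1}(h+1-\Delta-j)_+\ge\frac{(h+1-\Delta)_+^2}{2P}\ge h(h+1)\gamma_h.$$
Some offset achieves the expected total saving, which proves (5).

*Step 2: progress within a plan.* Let $x_0,\dots,x_H$ be a plan computed in closed loop, with first cost $\ell$. Choose
$$b=\frac{V_H(x_0)}{2H}\le\frac n2.$$
If $b=0$, no further cost is incurred, so assume $b>0$.

Put $a_h=V_h(x_{H-h})/h-b$, so that $a_H=b$. For $1\le h<H$, let $\beta_h+b$ be the cost of the step leading to $x_{H-h}$. This cost is at least $|x_{H-h}|$, and $(h+1)\gamma_h\le1/4$. Proposition III.1 and (5) therefore give
$$(h+1)a_{h+1}=\beta_h+ha_h,\qquad a_h\le\big(1-(h+1)\gamma_h\big)\beta_h.$$
Eliminating $a_h$ and $\beta_h$ in turn yields
$$a_{h+1}\le(1-h\gamma_h)\beta_h,\qquad a_h\le\Big(1-\frac{\gamma_h}{1-h\gamma_h}\Big)a_{h+1}.\tag{6}$$

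Let $S_h=\gamma_1+\dots+\gamma_{h-1}$ and $S=S_H$. Since $S_h\le h\gamma_h$, the positive factor in the second inequality is at most $(1-S_{h+1})/(1-S_h)$. The product of these bounds telescopes, so $a_1\le(1-S)b$. Hence
$$|x_H|\le V_1(x_{H-1})\le(2-S)b.$$

Now take $h=H-1$ in the first inequality of (6). As $S\le(H-1)\gamma_{H-1}$, it gives $b\le(1-S)(\ell-b)$, that is, $(2-S)b\le(1-S)\ell$. Thus $|x_H|\le(1-S)\ell$, and (1) gives
$$V_H(x_0)-V_H(x_1)\ge S\ell,\qquad S=\frac1{2P}\sum_{j=2}^H\Big(1-\frac\Delta j\Big)_+^2\ge\frac{H\lambda}{2P},\tag{7}$$
where $\lambda=\lambda(\Delta/H)$.

*Step 3: summation.* Let $b_t$ and $\ell_t$ be the values of $b$ and $\ell$ at time $t$. By (7) and the monotonicity of $P$,
$$\ell_t\le\frac4\lambda P(b_t)(b_t-b_{t+1})\le\frac4\lambda\int_{b_{t+1}}^{b_t}P(b)\,db.$$
Summing over $t$ and using (4),
$$J_H(x)\le\frac4\lambda\Big(2Hb_0+\sum_i(\tau_i-H)_+\Big)\le\frac4\lambda V_\infty(x).\qquad∎$$

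**Proof of the charging extension.** Here $\rho=0$. Proposition III.1 and (4) still hold, so only Step 1 changes.

A vehicle can finish its trip, charge fully, drive to any station, and charge fully again. From any state this takes at most $\Delta-1$ steps. We use this procedure to close the timetable by time $s(b)+\Delta\le P$. We also use it to bring each vehicle from $y$ to the origin of its first timetable trip at or after time $\Delta-1$.

From then on the vehicle makes every timetable trip, driving empty when the customer is absent. This is feasible because extra charge never makes a schedule infeasible. The time $T$ is now uniform on $\{\Delta-1,\dots,\Delta-2+P\}$, so the same bound on the expected saving holds. ∎

## Appendix B

In this appendix, implied constants depend only on $N,D,m,\rho$. Put
$$\Lambda_0=N^2(N+2)D,\qquad\Lambda=\Lambda_0+2\rho D.$$

**Definition B.1** (Profile). A *profile* is a convex function $f:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and has slopes in $[m/(2D),m]$ on $(0,\infty)$. Given a state $y$, let $z\ge0$ solve $f(z)=|y|$. We say that $y$ *obeys* $f$ if
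$$V_h(y)\le\sum_{k=1}^hf(z+\Lambda-k)\qquad\text{for }1\le h\le H.$$

**Definition B.2** (Tour). A *tour* $C$ is a simple directed cycle of stations with a nonempty set of legs marked as loaded. Its *price* is its duration $t(C)$ divided by the number of loaded legs. It is *available* at backlog $d$ if $d_a\ge1$ for each loaded leg $a$. For $d\ne0$, let $\pi(d)$ be the least price of an available tour. Since shuttles are tours, $1\le\pi(d)\le2D$.

The first lemma constructs a profile and compares it with the optimum. The next two show what obeying a profile implies for a plan.

**Lemma B.3** (Existence of a good profile). *For each state $x$ with $n=|x|\ge1$, there is a profile $f$, obeyed by all states reachable from $x$, such that*
$$\int_0^{f^{-1}(n)}f\le\Gamma(\kappa)\big(V_\infty(x)+N^2Dn\big).$$

*Proof.* Let $d^0$ be the backlog of $x$. Define
$$\bar\pi(u)=\max\{\pi(d):d\le d^0,\ |d|\ge u\}\qquad(0<u\le n),$$
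and $\bar\pi(u)=1$ for $u>n$. This function is nonincreasing, with values in $[1,2D]$. Hence the inverse $f$ of $\Phi(u)=\frac1m\int_0^u\bar\pi$, extended by zero, is a profile.

*Step 1: reachable states obey $f$.* Start from a reachable state $y$, put $z=\Phi(|y|)$, and proceed in phases. A phase that begins at backlog $d$ selects an available tour $C$ of price $\pi(d)$. The fleet spends $2D$ steps gathering at one station of $C$. It then drives laps of $C$, $m$ at a time (possibly fewer in the last round), until one of the loaded types is exhausted.

After $k$ steps of the phase, at least $m\big((k-2D)/t(C)-1\big)$ laps are complete. Each lap lowers $\Phi$ of the backlog by at least $t(C)/m$, because $\bar\pi\ge\pi(d)$ on $(0,|d|]$. As $t(C)\le ND$, the decrease is at least $k-(N+2)D$. There are at most $N^2$ phases, so the resulting states satisfy
$$|y_k|\le f(z+\Lambda_0-k)\qquad\text{for all }k.$$

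Given $h$, cancel every empty trip that is not followed by a pickup by the same vehicle before time $h$. Spread the cost of each remaining empty trip evenly over its duration. The step ending at time $k$ receives at most $\rho m$, and receives nothing unless $k<h$ and $|y_k|>0$. When $|y_k|>0$, the lower bound on the slope gives $|y_k|+\rho m\le f(z+\Lambda-k)$. Thus $y$ obeys $f$.

*Step 2: the two costs as squared norms.* Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. Let $G(r)$ be the largest $|d|$ with $0\ne d\le d^0$ and $\pi(d)>r$, or zero if there is none. Then $G$ is nonincreasing, and
$$\int_0^{\Phi(n)}f=\frac1m\int_0^nu\,\bar\pi(u)\,du=\frac{\|G\|^2}{2m}.\tag{8}$$

Follow each vehicle in an optimal schedule, erasing each simple cycle of its route as soon as it closes. The erased cycles that carry customers are tours. Give each customer who is on no erased cycle a shuttle of their own. This partitions the customers into tours. Let $\mu_c\le ND$ be the price of the tour of customer $c$, and put $M(r)=\#\{c:\mu_c>r\}$.

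At any time, each vehicle has begun at most $N$ trips that are not yet erased. The cycles erased by time $\tau$ have total duration at most $m\tau$. So if the $j$th pickup occurs at time $\tau$, the values $\mu_c$ of the first $j$ customers sum to at most $m\tau+mN^2D$. Summing over $j$ gives
$$\frac{\|M\|^2}{2m}=\frac1{2m}\sum_{c,c'}\min\{\mu_c,\mu_{c'}\}\le V_\infty(x)+N^2Dn.\tag{9}$$

*Step 3: comparison of the norms.* Let $t_c$ be the trip duration of customer $c$. For each tour $C$ of the partition, define
$$g_C(r)=\min\big\{t(C)/r,\ \#\{c\in C:(1+\kappa)t_c>r\}\big\}.$$
Suppose $d\le d^0$ and $\pi(d)>r$. Consider the customers of $C$ whose types occur in $d$. Marking only their legs gives an available tour, if there are any, so they number at most $t(C)/r$. Their shuttles are also available, so each has $(1+\kappa)t_c>r$. It follows that $G\le\sum_Cg_C$.

Let $\psi(s)=\min\{1,1/s\}$ for $0<s<e^\kappa$, and $\psi(s)=0$ for $s\ge e^\kappa$. If $C$ has $n_C$ customers and price $\mu$, put $\bar g_C(r)=n_C\psi(r/\mu)$ and $r_0=e^\kappa\mu$. Then $g_C\le\bar g_C$ below $r_0$, and $g_C\ge\bar g_C=0$ above $r_0$. Also,
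$$\int g_C\le(1+\kappa)\,t(C)=\int\bar g_C.$$
Since $G$ is nonincreasing,
$$\int G\,(g_C-\bar g_C)\le G(r_0)\int(g_C-\bar g_C)\le0.$$
Hence $\|G\|^2\le\int G\sum_C\bar g_C$, and the Cauchy–Schwarz inequality gives $\|G\|\le\|\sum_C\bar g_C\|$.

Let $Z=\min\{1/U,e^\kappa\}$, with $U$ uniform on $(0,1)$. Then $\Pr(Z>s)=\psi(s)$, so $\sum_C\bar g_C(r)=\mathbb E\,M(r/Z)$. By Minkowski's integral inequality,
$$\|G\|\le\mathbb E\,\|M(\cdot/Z)\|=\mathbb E\big[\sqrt Z\big]\,\|M\|=(2-e^{-\kappa/2})\|M\|.$$
Together with (8) and (9), this proves the lemma. ∎

**Lemma B.4** (End of a plan). *Suppose all states of a plan $x_0,\dots,x_H$ obey a profile $f$. If $w\ge H$ and $V_H(x_0)\le\sum_{j=1}^Hf(w-j)$, then*
$$|x_H|\le f(w-H+2D\Lambda\ln H).$$

*Proof.* Put $w_0=w$ and $w_k=w_{k-1}+2D\Lambda/(H-k+1)$. We show by induction that
$$V_{H-k}(x_k)\le\sum_{j=k+1}^Hf(w_k-j),\qquad0\le k<H.\tag{10}$$
The case $k=0$ is the hypothesis. For $k\ge1$, let $z\ge0$ solve $f(z)=|x_k|$. If $z+\Lambda\le w_k-k$, then (10) holds because $x_k$ obeys $f$.

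Otherwise $|x_k|\ge f(w_k-k)-m\Lambda$, and so
$$V_{H-k}(x_k)\le V_{H-k+1}(x_{k-1})-|x_k|\le\sum_{j=k}^Hf(w_{k-1}-j)+m\Lambda-f(w_k-k).$$
The sum has $H-k+1$ terms, all with nonnegative arguments. Replacing $w_{k-1}$ by $w_k$ therefore increases it by at least $m\Lambda$, which proves (10).

Finally, take $k=H-1$ and use $|x_H|\le V_1(x_{H-1})$ and $\sum_{i=2}^H1/i\le\ln H$. ∎

**Lemma B.5** (Unfinished plans). *If $H\ge2$, all states of a plan obey a profile, and $|x_H|\ge1$, then $|x_1|=\Omega(H)$.*

*Proof.* A state $y$ that obeys a profile has $V_h(y)\le\frac m2(2D|y|/m+\Lambda)^2$. For $|y|\ge1$ this is at most $A|y|^2$, with a constant $A\ge1$. The numbers $U_j=V_j(x_{H-j})$ thus satisfy $U_1\ge1$ and
$$U_{j+1}\ge U_j+|x_{H-j}|\ge U_j+\sqrt{U_j/A}.$$
Induction gives $U_j\ge j^2/(9A)$. Hence $|x_1|\ge\sqrt{U_{H-1}/A}\ge(H-1)/(3A)$. ∎

**Proof of Theorem IV.3.** Assume $n=|x|\ge1$, take $f$ from Lemma B.3, and define
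$$F(w)=\sum_{j=1}^Hf(w-j),\qquad E(w)=\sum_{j>H}f(w-j).$$
Both functions are convex and nondecreasing, and $F$ has slope at least $mH/(2D)$ on $[H,\infty)$. For a reachable state $y$, put
$$w(y)=\min\{w\ge H:V_H(y)\le F(w)\},\qquad\Psi(y)=V_H(y)+E(w(y)).$$
Because $y$ obeys $f$,
$$w(y)>H\quad\Longrightarrow\quad V_H(y)=F(w(y))\ \text{ and }\ w(y)\le f^{-1}(|y|)+\Lambda.\tag{11}$$

Consider a closed-loop step from $y$ to $y^+$, of cost $\ell$. Write $w=w(y)$, and let $\nu$ be the number of customers left at the end of the plan. We claim that
$$\Psi(y)-\Psi(y^+)\ge\big(1-O(\ln H/H)\big)\ell.\tag{12}$$

Since $V_H$ does not increase, $w(y^+)\le w$. If $\nu=0$, then (12) follows from (1). Suppose $\nu\ge1$. Lemmas B.4 and B.5 give
$$\nu\le f(w-H-1)+O(\ln H),\qquad\ell=\Omega(H).\tag{13}$$
If $w\le H+1$, then $\nu=O(\ln H)$, and (12) again follows from (1).

If $w>H+1$, then (11) gives $\ell\ge|y|-m\ge f(w-1)-O(1)$. By (1) and (13),
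$$V_H(y^+)\le F(w)-f(w-1)+f(w-H-1)+O(\ln H)=F(w-1)+O(\ln H).$$
Hence $w(y^+)\le w-1+\eta$, where $\eta=O(\ln H/H)$ lies in $[0,1]$ for large $H$. Since $E$ is convex and $E(w)-E(w-1)=f(w-H-1)$,
$$E(w(y^+))\le E(w)-(1-\eta)f(w-H-1).$$
Adding (1) and using (13) and $f(w-H-1)\le\ell+O(1)$, we obtain
$$\Psi(y)-\Psi(y^+)\ge\ell-\eta f(w-H-1)-O(\ln H)\ge(1-\eta)\ell-O(\ln H).$$
As $\ell=\Omega(H)$, this proves (12). Summing over time gives $J_H(x)\le(1+O(\ln H/H))\Psi(x)$.

It remains to bound $\Psi(x)$. If $w(x)=H$, then $\Psi(x)=V_H(x)\le V_\infty(x)$. Otherwise, (11) and Lemma B.3 give
$$\Psi(x)=\sum_{j\ge1}f(w(x)-j)\le\int_0^{f^{-1}(n)+\Lambda}f\le\Gamma(\kappa)V_\infty(x)+O(n).$$
In this case (11) also gives $n\ge f(H-\Lambda)=\Omega(H)$. At most $m$ customers are picked up per step, so $V_\infty(x)\ge n^2/(2m)-n$. Therefore $n=O(V_\infty(x)/H)$ for large $H$, and the theorem follows. ∎

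## Appendix C

**Lemma C.1** (Closed-loop service rate). *Suppose at least $2mH$ customers of type $a$ are waiting throughout $T$ consecutive closed-loop steps. Then the total number of pickups in those steps is at least*
$$T\big(m/p_a-O(\ln H/H)\big)-mH,$$
*where the implied constant depends only on $N,D,m,\rho$.*

*Proof.* Consider a plan computed in one of these steps. All its states have at least $mH$ customers of type $a$. From each of them, a single phase on the shuttle $a$ lasts at least $H$ steps. The calculation in Step 1 of Lemma B.3, with $\Phi(u)=p_au/m$, shows that they all obey the profile $f(z)=mz_+/p_a$.

Apply Lemma B.4 with $w=p_a|x_0|/m+\Lambda\ge H$. It gives $|x_H|\le|x_0|-mH/p_a+O(\ln H)$. Since $\ell\ge|x_0|-m$, inequality (1) becomes
$$V_H(x_0)-V_H(x_1)\ge mH/p_a-O(\ln H).$$
Sum over the $T$ steps, use $H|y|-mH^2\le V_H(y)\le H|y|$ at the two ends, and divide by $H$. ∎

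**Proof of Proposition V.1.** The backlog falls by at most $m$ per step. By the Arzelà–Ascoli theorem, every sequence of scaled trajectories $d_a(\lceil Kt\rceil)/K$ has a subsequence converging locally uniformly. Its limit $(\xi_a(t))_{a\in\mathcal A}$ is nonnegative, nonincreasing, and Lipschitz.

Fix a point $t$ of differentiability with $\xi(t)\ne0$. Put $u_a=-\xi_a'(t)\ge0$ and $p=\min\{p_a:\xi_a(t)>0\}$. Types with $p_a<p$ are already empty in the limit, so they have $u_a=0$.

Some type with $p_a=p$ has $\xi_a>0$ near $t$. As $K/H\to\infty$, Lemma C.1 applies there. Passing to the limit gives
$$\sum_au_a\ge m/p.$$

Now take the weights associated with $p$. The trips that a vehicle begins in $T$ consecutive steps can be completed to a closed walk of duration at most $T+2D$. By property 2,
$$\sum_a\omega_au_a\le m.$$

By property 1, these two inequalities force $u_a=0$ whenever $p_a>p$, and $\sum_au_a=m/p$. This holds almost everywhere, so the class totals of every subsequential limit follow the stated trajectory. Convergence follows.

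Sort the types so that $p_1\le\dots\le p_k$. The area under the limiting total backlog is
$$\sum_{i=1}^k\frac{p_i}m\Big(k-i+\frac12\Big)=\frac1{2m}\sum_{i,j}\min\{p_i,p_j\}.\tag{14}$$
Fatou's lemma gives (3). ∎

**Proof of Theorem V.3.** By continuity of $\Gamma$, we may assume that $\kappa$ is rational.

*Step 1: one ring.* Fix an integer $n\ge2$. For $1\le i\le n$, put $\zeta_i=\min\{n/i,e^\kappa\}$ and choose a rational $\sigma_i$ with $(1-1/n)\zeta_i\le\sigma_i<\zeta_i$. Then
$$\sum_i\sigma_i<n\int_0^1\min\{1/s,e^\kappa\}\,ds=(1+\kappa)n.$$
If $k\ge1$ of the numbers $\sigma_i$ are at least $\sigma$, one of them has index $i\ge k$, so $\sigma<n/k$. Therefore
$$\sigma\cdot\#\{i:\sigma_i\ge\sigma\}<n\qquad\text{for every }\sigma>0.\tag{15}$$

Build a ring of $n+1$ roads. Road $i\le n$ has forward duration $\sigma_i/(1+\kappa)$. The last road has the positive forward duration that makes the total equal to $n$. Driving any road backward takes $\kappa$ times as long. Since $\sigma_i<n$, each road $i\le n$ is a shortest path between its endpoints in both directions.

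*Step 2: the network.* Take $R$ copies of the ring, scale copy $r$ by $r^{-2}$, and join the copies at one common station. Use shortest-path travel times, which have asymmetry at most $\kappa$. A common scale factor makes all durations integers. It cancels in the ratio below, so we omit it.

Let $\mathcal A$ consist of the forward roads $1,\dots,n$ of every ring. Road $i$ of ring $r$ has shuttle time $\sigma_i/r^2$.

We check that $\mathcal A$ is shuttle-dominated. Given $p$, let $\omega_a$ be $0$, $p$, or $p+\theta$ according as $p_a<p$, $p_a=p$, or $p_a>p$. For small $\theta>0$, we have $\omega_a\le p_a$ for all $a$, and by (15) the weight of ring $r$ is at most its forward duration $n/r^2$.

Every closed walk through the stations expands into a closed walk along roads, with the same duration and at least the same weight. That walk decomposes into round trips on single roads and full laps of rings. Each such piece has weight at most its duration, which proves property 2.

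*Step 3: the ratio.* Define
$$Q(\sigma,\sigma')=\sum_{r,r'=1}^R\min\{\sigma/r^2,\ \sigma'/r'^2\}.$$
The right side of (3) equals $\frac1{2m}\sum_{i,j}Q(\sigma_i,\sigma_j)$.

For comparison, let the fleet clear the rings in increasing order of length by driving full laps. Ring $r$ takes time $r^{-2}$ per customer. Repositioning, rounding, and empty travel add $O(K)$ to the cost. The area calculation (14) therefore gives
$$V_\infty(x^K)\le\frac{n^2Q(1,1)}{2m}K^2+O(K).$$

To evaluate $Q$, put $B(s)=\min\{R,\lfloor s^{-1/2}\rfloor\}$. Then
$$Q(\sigma,\sigma')=\int_0^\infty B(p/\sigma)\,B(p/\sigma')\,dp.$$
Fix $\sigma\le\sigma'$ and let $R\to\infty$. The range $p\le\sigma'/R^2$ contributes $O(1)$. For $\sigma'/R^2<p\le\sigma$, the integrand is $\sqrt{\sigma\sigma'}/p+O(p^{-1/2})$. For $p>\sigma$, it is zero. Hence $Q(\sigma,\sigma')=2\sqrt{\sigma\sigma'}\ln R+O(1)$, and
$$\lim_{R\to\infty}\frac{\sum_{i,j}Q(\sigma_i,\sigma_j)}{n^2Q(1,1)}=\Big(\frac1n\sum_i\sqrt{\sigma_i}\Big)^2.$$

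By (2), the right side tends to $\Gamma(\kappa)$ as $n\to\infty$. Fix $n$, and then $R$, so that the quotient on the left exceeds $\Gamma(\kappa)-\varepsilon/2$. These choices do not involve $m$ or $\rho$. If no suitable $H_1$ existed, there would be a sequence of counterexamples with $H\to\infty$ and $K/H\to\infty$, contradicting Proposition V.1.

*Step 4: Manhattan distances.* Let $\kappa=1$, and let $L_r$ be the integer length of ring $r$ after scaling. Replace the ring by an axis-parallel square of side $L_r$ with integer corners. Cut the ring at the common station, and lay one copy of its stations and types counterclockwise along each side. Place the squares farther apart than the diameter of the ring network.

Map each new station to the station that it copies. This map does not increase distances. For points on the same side or on adjacent sides, the Manhattan distance is the length of a path along the boundary. Points on opposite sides are at distance at least $L_r$. Points on different squares are far apart by construction.

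Each copied type keeps its shuttle time, and each closed walk maps to one that is no longer. The copied weights therefore show that the new set of types is shuttle-dominated. Laps of the squares take the same time per customer as laps of the rings. Since every type has four copies, both leading costs in Step 3 are multiplied by $16$, and their ratio is unchanged. ∎
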